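\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\A{{\mathcal A}}\def\B{{\mathcal B}}\def\C{{\mathcal C}}
\def\E{{\mathcal E}}\def\T{{\mathcal T}}\def\Y{{\mathcal Y}}
\def\R{{\mathbb R}}\def\X{{\mathbb X}}\def\Ex{{\mathbb E}}
\def\OPT{{\rm OPT}}\def\dist{{\rm dist}}\def\diag{{\rm diag}}
\def\spr{{\rm spr}}\def\cond{{\rm cond}}
\newcommand{\cp}[1]{[\![#1]\!]}

\title{Quasi-Optimal Low-Rank CP Approximation in Polynomial Time:\\ Conditioning in Place of Orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank tensor regression often imposes orthogonality on two CP factors so that a best fit exists, but the available algorithms do not bound their error in terms of that fit. We give such a bound, and show that it needs only conditioning. For an arbitrary third-order tensor, let OPT be its Frobenius distance to the rank-$K$ tensors whose first two factor matrices have condition numbers at most $\kappa_1$ and $\kappa_2$. For every fixed $\delta>0$, we compute a tensor of CP rank at most $K$ with error $O(\kappa_1^{1+\delta}\kappa_2^{2+\delta}\sqrt{\log(eK)})\,\OPT$, up to a prescribed tolerance, in time polynomial in the dimensions and the condition numbers. Nothing is assumed about the third factor, the sizes of the components, or the noise. With output rank $\lceil1.01K\rceil$, the ratio is free of the rank and of all dimensions. The exponent one on $\kappa_1$ is optimal for rank-$K$ output: a ratio $\kappa_1^{1-\delta}$, times any polynomial in $\kappa_2$ and the dimensions, would imply NP $=$ RP. The same reduction shows that border rank is NP-hard. As applications, we obtain a global approximation guarantee for group SLOPE penalized CP regression under any design, and a way to give any estimator CP rank $K$ while preserving its false discovery rate.
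\end{abstract}

\section{Introduction}
Regression with matrix responses $Y_i\in\R^{p_1\times p_2}$ and covariates $x_i\in\R^p$, $i\in[n]$, can be written as
\begin{equation}\label{model}
\Y=\B^*\times_3X+\text{noise},
\end{equation}
where $X\in\R^{n\times p}$ is the design and $\B^*\in\R^{p_1\times p_2\times p}$ is unknown. A CP decomposition $\B^*=\cp{U,V,W}=\sum_{k=1}^Ku_k\circ v_k\circ w_k$ explains all the effects through $K$ rank-one response patterns $u_kv_k^\top$. For feature selection in this model, \citet{CL} proposed to minimize
\begin{equation}\label{obj}
\Phi(\B)=\tfrac12\|\Y-\B\times_3X\|^2+P_\lambda(\|\B\|_f)
\end{equation}
over rank-$K$ tensors with $U^\top U=V^\top V=I$, which they call LROD tensors. Here $P_\lambda$ is the SLOPE norm and $\|\B\|_f$ is the vector of norms of the frontal slices.

Their main reason for orthogonality is that an unconstrained best rank-$K$ fit may not exist \citep{dSL}. To obtain an algorithm, they replace the Khatri--Rao product $V\odot U$ by an arbitrary matrix with orthonormal columns, and prove that the limit points of their iteration are stationary. The fitted tensor therefore need not have CP rank $K$, and its objective value is not compared with the global minimum. This leaves two questions. Can a rank-$K$ fit close to the best one be computed for every data set? Is orthogonality what makes this possible?

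\subsection{Related Work}
For matrices the truncated SVD is optimal. For the Tucker format of order three, the truncated higher-order SVD is within a factor $\sqrt3$ of optimal \citep{HOSVD}. Guarantees of this kind, called quasi-optimality, are much harder to obtain for CP rank, which is NP-hard to compute \citep{Has,HL}. \citet{SWZ} obtain relative error bounds either with output rank of order $K^2$ or in time exponential in $K^2$.

If $U$ and $V$ have independent columns and no two columns of $W$ are parallel, Jennrich's algorithm recovers an exact decomposition \citep{LRA}. Its robust analyses \citep{GVX,BCMV} require separated columns of $W$ and inverse polynomial noise, and they lose polynomial factors in the dimension and the separation. \citet{BBV} show that algorithms based on a single matrix pencil are unstable.

For orthogonal and partially orthogonal tensors, there are results on existence \citep{CS}, convergence of local methods \citep{HY,YH}, approximation of the captured norm \citep{Yang}, perturbation of the factors \citep{AY}, and hardness of exact optimization \citep{MK}. The closest published guarantee that we know is due to \citet[Theorem 8]{HK}. They jointly diagonalize $p$ symmetric $K\times K$ matrices, which is the case of an orthogonal $U=V$. They need no separation, and their error is within a factor $O(K^{3.5}p)$ of the optimum.

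\subsection{Our Contributions}
We prove that two well-conditioned factors suffice for quasi-optimal CP approximation in polynomial time (Theorem \ref{upper}). For bounded condition numbers the ratio is $O(\sqrt{\log(eK)})$. The result covers parallel columns of $W$, components of widely different sizes, and noise that exceeds many of the components. In these situations the factors cannot be recovered, so a perturbation analysis of the factors does not apply.

We then show that the price of conditioning is unavoidable. The best exponent of $\kappa_1$ attainable in polynomial time is one, unless NP $=$ RP (Theorem \ref{lower}). Thus approximability degrades polynomially as one moves away from orthogonality, and we determine the degree.

The algorithm uses semidefinite programming to find many contractions of the tensor that are nearly of rank one. The main step reduces their number to $K$. For this we prove a localized factorization theorem for positive semidefinite matrices (Theorem \ref{round}), whose loss is logarithmic in the rank and independent of the eigenvalues. The lower bound uses secret sharing to write down a matrix space that is spanned by rank-one matrices if a given system of equations is solvable, and is far from every rank-one matrix otherwise. Borrowed ideas are credited where they are used.

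\subsection{Notation and preliminaries}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\cond(U)=\sigma_1(U)/\sigma_K(U)$ for a matrix with $K$ columns. The mode-$j$ product is $\times_j$. For $\T\in\R^{p_1\times p_2\times p}$ and $a\in\R^{p_1}$, the matrix $\T(a)\in\R^{p_2\times p}$ is the contraction of the first mode with $a$. For a unit vector $x$ we put $\Pi_x=I-xx^\top$. Then $\min_x\|M\Pi_x\|$ is the distance from $M$ to the matrices of rank at most one. All projectors are orthogonal, and $C$ denotes an absolute constant.

In running times, arithmetic operations, Gaussian sampling and symmetric eigendecompositions are treated as exact. Semidefinite programs are solved by a feasible point within a stated additive tolerance.

Section \ref{s2} defines the approximation problem. Section \ref{s3} states the main results, Section \ref{s4} presents the algorithm, and Section \ref{s5} concludes. The proofs are in the appendices.

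\section{Model}\label{s2}
\subsection{Conditioned CP approximation}
For $1\le K\le\min\{p_1,p_2\}$ and $\kappa_1,\kappa_2\ge1$, let
\[
\mathbb B=\big\{\cp{U,V,W}:\ U\in\R^{p_1\times K},\ V\in\R^{p_2\times K},\ \cond(U)\le\kappa_1,\ \cond(V)\le\kappa_2\big\}.
\]
The factor $W$ is unrestricted, and its number of rows will be clear from the context. We put
\[
\kappa=\kappa_1\kappa_2,\qquad \OPT(\A)=\inf_{\B\in\mathbb B}\|\A-\B\|.
\]
The case $\kappa=1$ is the LROD class. After rescaling $W$, we may assume $\|U\|_2=\|V\|_2=1$.

\subsection{Contractions}
Call a finite family $(a_i)$ a \emph{$t$-frame} if $I\preceq\sum_ia_ia_i^\top\preceq t^2I$. For such a family and any tensor $\T$,
\begin{equation}\label{frame}
\textstyle\sum_i\|\T(a_i)\|^2\le t^2\|\T\|^2 .
\end{equation}

\begin{lemma}\label{basic}
Let $\B=\cp{U,V,W}\in\mathbb B$ with $\|U\|_2=\|V\|_2=1$.
\begin{enumerate}[(a)]
\item For every $a$ and every unit $x$,
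$\|\B(a)\Pi_x\|^2\le\sum_k\langle u_k,a\rangle^2\|\Pi_xw_k\|^2\le\kappa_2^2\|\B(a)\Pi_x\|^2$.
\item $\|W\|\le\kappa\|\B\|$. In particular, the infimum defining $\OPT$ is attained.
\item There is a $\kappa_1$-frame $(a_k)_{k\le p_1}$ with $U^\top a_k=e_k$ for $k\le K$ and $U^\top a_k=0$ for $k>K$. The same holds for $V$, with a $\kappa_2$-frame.
\end{enumerate}
\end{lemma}

We also need the rank-one case of volume sampling \citep{DRVW}.

\begin{lemma}\label{row}
A nonzero matrix $M$ with rows $m_k$ has a nonzero row $m_l$ such that
$\sum_k\dist(m_k,\R m_l)^2\le2\min_x\|M\Pi_x\|^2$.
\end{lemma}

\section{Main Results}\label{s3}
\subsection{Approximation Accuracy}
\begin{theorem}\label{upper}
Let $\A\in\R^{p_1\times p_2\times p}$ be arbitrary and let $\delta,\eta\in(0,1)$. Each of the following can be computed, with probability at least $1/2$, in time polynomial in $p_1,p_2,p,\kappa,(2K)^{1/\delta}$ and $\log(1/\eta)$.
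\begin{enumerate}[(a)]
\item A tensor $\hat\B=\cp{\hat U,\hat V,\hat W}$ with $K$ terms, unit vectors $\hat u_k$ and $\cond(\hat V)\le\kappa_2$, such that
\begin{equation}\label{main}
\|\A-\hat\B\|\le\alpha\,\OPT(\A)+\eta\|\A\|,\qquad
\alpha=C\kappa_1^{1+\delta}\kappa_2^{2+\delta}\sqrt{\log(eK)}.
\end{equation}
\item For any given $K'\ge K$, a decomposition of a tensor $\hat\B$ into at most $K'$ rank-one terms, such that
\[
\|\A-\hat\B\|\le C\kappa^{1+\delta}\sqrt{\frac{K'+1}{K'+1-K}}\ \OPT(\A)+\eta\|\A\|.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The residual is observable, so the best of $t$ independent runs fails with probability at most $2^{-t}$. If $\kappa_2=1$, then $\hat V$ in part (a) has orthonormal columns, and so does $\hat V\odot\hat U$. The output is then feasible for the relaxed problem of \citet{CL} and also has CP rank at most $K$. We do not claim a bound on $\cond(\hat U)$.
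\end{remark}

\subsection{The Price of Conditioning}
The next theorem places no restriction on the factors of the output.

\begin{theorem}\label{lower}
Fix $\delta\in(0,1)$ and $c>0$. Suppose that a randomized Turing machine takes rational $\A,K,\kappa_1,\kappa_2,\eta$ and runs in time polynomial in the input length, $\kappa$ and $1/\eta$. Suppose that it returns a sum $\hat\B$ of $K$ rank-one terms which, with probability at least $1/2$, satisfies
\[
\|\A-\hat\B\|\le(p_1p_2p\,\kappa_2)^c\,\kappa_1^{1-\delta}\,\OPT(\A)+\eta\|\A\|.
\]
Then ${\rm NP}={\rm RP}$.
\end{theorem}

Hardness of CP rank does not imply this, because a tensor of large rank can be a limit of tensors of rank $K$. Such a limit is said to have border rank at most $K$. Our reduction has to exclude these limits, and so it gives the following by-product. A related quantity, border completion rank, was proved NP-hard by \citet{BIJL}.

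\begin{corollary}\label{border}
Over $\R$, and also over $\mathbb C$, it is NP-hard to distinguish rational third-order tensors of rank $K$ from those of border rank greater than $K$.
\end{corollary}

\subsection{Penalized Regression and FDR Control}
Given an output of Theorem \ref{upper}(a), let $\mathsf P$ project each frontal slice onto the span of the matrices $\hat u_k\hat v_k^\top$. Both corollaries hold for every data set, on the event that \eqref{main} holds.

\begin{corollary}\label{reg}
Let the design $X$ and the SLOPE weights be arbitrary. Apply Theorem \ref{upper}(a) to $\Y$. Then the convex problem of minimizing \eqref{obj} over the third factor satisfies
\[
\min_W\Phi(\cp{\hat U,\hat V,W})\le(1+2\alpha^2)\inf_{\B\in\mathbb B}\Phi(\B)+\eta^2\|\Y\|^2 .
\]
\end{corollary}

For $\kappa=1$, this gives a fit of CP rank at most $K$ whose objective is within a factor $O(\log(eK))$ of the global minimum of the original problem of \citet{CL}. For estimation under dense noise, it is better to apply the theorem to a denoised pilot estimate.

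\begin{corollary}\label{pilot}
Let $\tilde\B$ be any estimator of $\B^*$. For a matrix $M$ with $p$ columns, such as $I$ or $X$, write $\|\B\|_M=\|\B\times_3M\|$. Apply Theorem \ref{upper}(a) to $\tilde\B\times_3M$. Then $\mathsf P\tilde\B$ has CP rank at most $K$, and
\[
\|\mathsf P\tilde\B-\B^*\|_M\le(1+\alpha)\|\tilde\B-\B^*\|_M+\alpha\inf_{\B\in\mathbb B}\|\B-\B^*\|_M+\eta\|\tilde\B\|_M.
\]
After an arbitrarily small change of its third factor, $\mathsf P\tilde\B$ has exactly the same nonzero frontal slices as $\tilde\B$, whether or not \eqref{main} holds.
\end{corollary}

The resulting estimator therefore has the false discovery rate and the power of the pilot, which may for example be group SLOPE \citep{gslope}.

\section{Semidefinite Relaxation with Rounding}\label{s4}
Throughout this section $\|\A\|=1$ and $\tau\in(0,1)$ is a tolerance.

\subsection{Frame Reformulation}
By Lemma \ref{basic}(c), a tensor close to $\mathbb B$ has a frame of contractions that are nearly of rank one. Given a tensor $\T$ and a finite list $\X$ of unit vectors, we look for a $\kappa_1$-frame $(a_i)$ with \emph{labels} $x_i\in\X$ and small \emph{cost} $\sum_i\|\T(a_i)\Pi_{x_i}\|^2$. Define the symmetric matrix $L_x$ by $a^\top L_xa=\|\T(a)\Pi_x\|^2$. Collecting the vectors with a common label gives the semidefinite program
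\begin{equation}\label{sdp}
\min\ \sum_{x\in\X}\langle L_x,M_x\rangle\quad{\rm s.t.}\quad M_x\succeq0,\quad I\preceq\sum_{x\in\X}M_x\preceq\kappa_1^2I .
\end{equation}
We solve it to additive accuracy $\tau^2$ and split each $M_x$ into rank-one terms. Carath\'eodory's elimination then reweights these terms so that at most $p_1(p_1+1)/2+1$ remain, with the same sum and the same cost. The number of surviving labels is thus bounded independently of the length of the list.

Good labels are found by refining the survivors. For a unit $x\in\R^{d+1}$, put $r_0=\tau/(16\kappa)$. For each $r\in\{r_0,2r_0,4r_0,\dots\}$ with $r\le3$, cover the ball $B(x,r)$ to accuracy $r/(6\kappa)$ by points of a cubic lattice. By comparing volumes, $(C\kappa)^{d+1}$ points suffice. Let $\mathbb N(x)$ consist of all these nonzero points, normalized. Its size is polynomial because we first compress the third mode to at most logarithmic dimension. Random compression of the slices was used for joint diagonalization by \citet{KCL}.

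\subsection{Localized Factorization}
Let $\zeta_1,\dots,\zeta_N$ be points of a Euclidean space and let $d_{il}=\|\zeta_i-\zeta_l\|$. Define the \emph{spread} of $\psi\in\R^N$ and the \emph{energy} of $M\in\R^{N\times N}$ by
\[
\spr(\psi)=\min_{l\in[N]}\sum_i\psi_i^2d_{il}^2,\qquad \Omega(M)=\sum_{i,l}M_{il}^2d_{il}^2 .
\]

\begin{theorem}\label{round}
\begin{enumerate}[(a)]
\item If $S\succeq0$ and $S^2=\sum_k\psi_k\psi_k^\top$, with any finite number of terms, then $\Omega(S)\le2\sum_k\spr(\psi_k)$.
\item If $S\succeq0$ has rank $r\ge1$, one can compute in deterministic polynomial time an orthonormal basis $q_1,\dots,q_r$ of its range such that
\[
\sum_{k=1}^r\spr(Sq_k)\le408\log(er)\,\Omega(S).
\]
\end{enumerate}
\end{theorem}

Since $\sum_k(Sq_k)(Sq_k)^\top=S^2$, every factorization can be shortened to the least possible length at a logarithmic cost in spread. For projectors, closely related quantities appear in the theory of Wannier functions \citep{MV}, where bases are built from selected columns \citep{DLY}. Our proof uses two updates known from the sampling of determinantal processes \citep{HKPV,Pou}, and shows that neither increases the energy on average. Part (a) is a commutator form of the inequality of \citet{ArY}.

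\subsection{The Algorithm and Its Global Guarantee}
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Put $d=\lceil\log(8K^2)/(1+\delta\log\kappa)\rceil$. Draw $\Gamma\in\R^{(d+1)\times p}$ with independent $N(0,1/d)$ entries, and let $\A'=\A\times_3\Gamma$.
\item Start from $\X=\{e_1\}$. Repeat $T=\lceil\log_2(8\kappa/\tau)\rceil$ times: solve \eqref{sdp} for $\A'$, and replace $\X$ by the union of the sets $\mathbb N(x)$ over the surviving labels $x$. Solve once more, obtaining a frame $a_1,\dots,a_N$.
\item Let $f_iz_i^\top$, with $\|z_i\|=1$, be a best rank-one approximation of $\A(a_i)$. Let $R$ and $F$ have rows $a_i^\top$ and $f_i^\top$, and put $\C=\sum_ie_i\circ f_i\circ z_i$.
\item Solve \eqref{sdp} for $\C$ with its first two modes exchanged, with the list $\{z_i\}$, and with $\kappa_2$ in place of $\kappa_1$. Let $G=\sum_xM_x$. Write a best rank-$K$ approximation of $FG^{1/2}$ in compact SVD form as $Q_1\Delta Q_2^\top$, with rank $r\le K$. Put $S=Q_1\Delta Q_1^\top$ and $O=Q_1Q_2^\top$.
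\item Apply Theorem \ref{round}(b) to $S$ with $\zeta_i=z_iz_i^\top/\sqrt2$. For $k\le r$, let $N_k$ have rows $(Sq_k)_iz_i^\top$, and let $\hat w_k$ be a leading right singular vector of $N_k$. Return
\[
\hat\B=\sum_{k=1}^r(R^+N_k\hat w_k)\circ\hat v_k\circ\hat w_k,\qquad \hat v_k=G^{-1/2}O^\top q_k .
\]
\end{enumerate}
Here $R^+$ is the pseudoinverse, and the output is zero if $r=0$. The first three steps replace $\A$ by a tensor $\C$ with a known, but long, decomposition.

\begin{proposition}\label{surrogate}
Let $\B\in\mathbb B$ be a best approximation of $\A$. Put $\epsilon=\max\{\OPT(\A),\tau\}$ and $\beta=144\kappa^{1+\delta}\epsilon$. With probability at least $5/8$,
\[
\|\A\times_1R-\C\|\le\beta\qquad\text{and}\qquad\|\B\times_1R-\C\|\le\beta .
\]
\end{proposition}

Proposition \ref{surrogate} and Theorem \ref{round} are proved in Appendix C. They are combined in Appendix B.1.

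\section{Conclusions}\label{s5}
Two well-conditioned factors make CP approximation both well posed and approximable for every input, and the optimal exponent of the first condition number is one. This gives global guarantees for penalized CP regression that require neither an orthogonal design nor orthogonal factors.

Several questions remain open. We do not know whether the factor $\sqrt{\log K}$ is necessary at output rank $K$, or whether the exponent of $\kappa_2$ in \eqref{main} can be lowered to one. The polynomial running time has high degree, and we have not carried out experiments or a rounding error analysis. The expensive part is the search for labels in Step 2, and a practical replacement for it would be valuable.

\appendix
\section*{Appendix A. Proofs for Section \ref{s2}}
\subsection*{A.1 Proof of Lemma \ref{basic}}
The singular values of $U$ and $V$ lie in $[\kappa_1^{-1},1]$ and $[\kappa_2^{-1},1]$. Part (a) follows from $\B(a)\Pi_x=V\diag(U^\top a)W^\top\Pi_x$. Each frontal slice is $UDV^\top$, with a row of $W$ on the diagonal of $D$. This gives the bound in (b), and attainment follows by compactness. For (c), take the columns of $U(U^\top U)^{-1}$ together with an orthonormal basis of $\ker U^\top$. \hfill$\Box$

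\subsection*{A.2 Proof of Lemma \ref{row}}
Put $t=\|M\|^2$ and choose $l$ with probability $\|m_l\|^2/t$. The mean of the left side is
\[
\frac1t\sum_{k,l}\big(\|m_k\|^2\|m_l\|^2-\langle m_k,m_l\rangle^2\big)\le\frac{t^2-\|M\|_2^4}{t}\le2(t-\|M\|_2^2).
\]
The last expression equals $2\min_x\|M\Pi_x\|^2$. \hfill$\Box$

\section*{Appendix B. Proofs for Section \ref{s3}}
\subsection*{B.1 Proof of Theorem \ref{upper}}
Assume $\|\A\|=1$, and work on the event of Proposition \ref{surrogate}, with $\B=\cp{U,V,W}$. Since $R^\top R\succeq I$, we have $R^+R=I$ and $\|R^+\|_2\le1$. Hence every tensor $\hat\C$ satisfies
\begin{equation}\label{back}
\|\A-\hat\C\times_1R^+\|\le\beta+\|\C-\hat\C\|.
\end{equation}

\emph{The energy of $S$.} The points in Step 5 have $d_{il}^2=1-\langle z_i,z_l\rangle^2=\|\Pi_{z_l}z_i\|^2\le1$. Contracting the second mode of $\C$ with a vector $b$ gives the matrix with rows $(Fb)_iz_i^\top$. So the cost of $b$ in Step 4, with its best label, is $\spr(Fb)$. By Lemma \ref{row}, this is at most twice the squared distance from that contraction to rank one.

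Take the frame $(b_k)$ that Lemma \ref{basic}(c) provides for $V$. The contractions of $\B\times_1R$ with these vectors have rank at most one. By \eqref{frame}, the program in Step 4 has value at most $2\kappa_2^2\beta^2$. The computed frame has cost at most $3\kappa_2^2\beta^2$, since $\tau\le\beta$. Theorem \ref{round}(a) now gives $\Omega(S_0)\le6\kappa_2^2\beta^2$ for $S_0=(FGF^\top)^{1/2}$.

We have $f_i=\C(e_i)z_i$, while $\B(a_i)z_i$ lies in the column space of $V$. Thus $F$ is within $\beta$ of a matrix of rank at most $K$. It follows that
\[
\|S_0-S\|=\|FG^{1/2}-SO\|\le\kappa_2\beta .
\]
Because $d_{il}\le1$, the seminorm $\Omega^{1/2}$ is bounded by the Frobenius norm. Therefore $\Omega(S)^{1/2}\le(\sqrt6+1)\kappa_2\beta\le4\kappa_2\beta$.

\emph{Part (a).} The vectors $O^\top q_k$ are orthonormal, so the singular values of $\hat V$ lie in $[\kappa_2^{-1},1]$. Put
\[
\tilde F=SOG^{-1/2}=\sum_k(Sq_k)\hat v_k^\top ,
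\]
and define $\tilde\C$ as $\C$ with $\tilde F$ in place of $F$. Then $\|\C-\tilde\C\|=\|F-\tilde F\|\le\kappa_2\beta$. The tensor $\tilde\C$ is the sum over $k$ of the products of $N_k$, in modes one and three, with $\hat v_k$, in mode two. For $\hat\C=\sum_k(N_k\hat w_k)\circ\hat v_k\circ\hat w_k$ we obtain
\[
\|\tilde\C-\hat\C\|^2\le\|\hat V\|_2^2\sum_k\|N_k\Pi_{\hat w_k}\|^2\le\sum_k\spr(Sq_k)\le408\log(eK)\cdot16\kappa_2^2\beta^2 .
\]
By \eqref{back}, $\|\A-\hat\B\|\le83\kappa_2\beta\sqrt{\log(eK)}\le\alpha\epsilon$. Taking $\tau=\eta/\alpha$ proves \eqref{main}.

If $r<K$, extend $(O^\top q_k)$ to $K$ orthonormal vectors and give the new terms zero third factors. Finally, move the norm of each first factor into the third factor, using any unit vector for a zero term.

\emph{Part (b).} We use the following theorem of \citet{GS}. For any matrix and any $K'\ge K$, one can select at most $K'$ rows in polynomial time so that projecting all rows onto their span has squared error at most $(K'+1)/(K'+1-K)$ times that of the best rank-$K$ approximation.

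The mode-one unfolding of $\C$ is within $\beta$ of rank $K$, and its rows are the matrices $f_iz_i^\top$. The projection is therefore a tensor $\hat\C$ with at most $K'$ rank-one terms, and $\|\C-\hat\C\|^2\le\beta^2(K'+1)/(K'+1-K)$. Apply \eqref{back}, with $\tau$ equal to $\eta$ divided by the claimed ratio.

\emph{Running time.} Each list has at most $Cp_1^2\log(16\kappa/\tau)(C\kappa)^{d+1}$ elements. By the choice of $d$,
\[
(C\kappa)^{d+1}\le(C\kappa)^2(8K^2)^{\log C+1/\delta}.
\]
There are $T+2$ semidefinite programs, and all other operations take polynomial time. \hfill$\Box$

\subsection*{B.2 Proofs of Theorem \ref{lower} and Corollary \ref{border}}
We reduce from solvability of quadratic equations over $\mathbb F_2$, which is NP-complete \citep{FY}. We encode a solution randomly, so that the local statistics of the encoding can be computed without knowing the solution. This principle comes from private circuits \citep{ISW}, and \citet{BG} used it to prove hardness of a consistency problem.

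\medskip\noindent\emph{Step 1: the construction.}
Replace each variable by a sum of 25 new variables, its \emph{shares}. Expand each equation as $t_1+\dots+t_L=0$, where each term is a constant, a share, or a product of two shares. Add zero terms so that $L\ge2$. From now on, represent bits by signs. Then $\chi_j=(-1)^{t_j}$ is a real multilinear polynomial in at most two shares.

For each equation, introduce new bits $r_1,\dots,r_L$, called \emph{masks}, and a cycle with consecutive edges $e_1,\dots,e_{2L}$. Put
\[
y_{e_j}=r_j\chi_j,\qquad y_{e_{L+j}}=r_j\qquad(j\in[L]).
\]
The product of the $y_e$ around the cycle is one exactly when the equation holds. Join the cycles in a chain, so that consecutive cycles share one vertex and no vertex lies on three cycles. The graph is connected, has maximum degree at most four, and has no other simple cycles. A shortest path uses at most $L$ consecutive edges of each cycle, so its masks are distinct.

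Let $\mathbb M_s$ be the set of multilinear monomials of degree at most $s$ in all the bits, multiplied with the rule $b^2=1$. Consider vectors $x=(x_{i,m})$ indexed by a vertex $i$ and a monomial $m\in\mathbb M_4$. Let $Jx$ be the matrix
\[
(Jx)_{(i,a),m}=x_{i,am},\qquad a\in\mathbb M_1,\ m\in\mathbb M_3 .
\]
Every coordinate of $x$ occurs in $Jx$, so $J^\top J\succeq I$. Let $\nu$ be the number of entries of $Jx$. It is polynomial in the size of the system, and we may assume it exceeds any given constant.

Write $y_e=\sum_m\hat y_e(m)m$. This polynomial has degree at most three, and $\sum_m|\hat y_e(m)|\le2$. Let $\mathbb L$ be the space of all $x$ such that
\begin{equation}\label{rel}
x_{j,1}=\sum_m\hat y_e(m)\,x_{i,m}\quad\text{for each edge $e=\{i,j\}$, in both orientations.}
\end{equation}
Fix a shortest path between every two vertices. Define a matrix $\Sigma$ by
\[
\Sigma_{(i,m),(j,m')}=\Ex_{\rm unif}\Big[mm'\prod_{e\in{\rm path}(i,j)}y_e\Big]\quad\text{if }\dist(i,j)\le8,
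\]
and by zero otherwise, where all bits are independent and uniform. Each entry involves at most 32 bits. So the space
\[
\mathbb S=J({\rm range}(\Sigma)\cap\mathbb L)
\]
can be computed in polynomial time. Put $K=\dim\mathbb S$. If $K=0$, the system is unsolvable by Step 2, and we are done. Otherwise compute a rational orthogonal basis $A_1,\dots,A_K$ of $\mathbb S$ with norms in $[1,2]$. Let $\A_0$ be the tensor with these lateral slices, so that its second mode has dimension $K$.

\medskip\noindent\emph{Step 2: solvable systems.}
Fix a solution. Draw an assignment $\xi$ of all the bits uniformly, subject to the shares encoding this solution. Every cycle product is one. Hence there are signs $g_i(\xi)$, equal to one at a fixed root, with $g_j=y_e(\xi)g_i$ on each edge. The vector $x(\xi)_{i,m}=g_i(\xi)m(\xi)$ belongs to $\mathbb L$, and $Jx(\xi)$ is an outer product of two sign vectors.

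We claim that $\Ex[x(\xi)x(\xi)^\top]=\Sigma$. The relevant entry is the mean of $mm'\prod_{e\in{\rm path}(i,j)}y_e$. If the path has at least nine edges, one of its masks is not cancelled by $mm'$, and the mean is zero. Otherwise the expression involves at most $8+16=24$ shares. Any 24 shares and all the masks are independent and uniform, which proves the claim. Consequently $\mathbb S$ is spanned by the rank-one matrices $Jx(\xi)$, and $\A_0$ has rank $K$.

Next, the nonzero eigenvalues of $\Sigma$ are at least an absolute constant $c_0>0$. To see this, consider the connected component of an index $(i_0,m_0)$ in the pattern of nonzero entries of $\Sigma$. Each function $x(\xi)_{i,m}$ is a monomial in the masks times a function of the shares, and functions with different mask monomials are orthogonal. So the mask monomial is constant on the component. This forces $\dist(i,i_0)\le8$ for every index $(i,m)$ in it.

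Let $D$ be the set of bits that occur on edges within distance 16 of $i_0$. Its size is bounded. By the formula for $\Sigma$, an entry between $(i,m)$ and $(j,m')$ in the component vanishes unless $m$ and $m'$ agree outside $D$. Thus all monomials in the component agree outside $D$, and the component has bounded size. The entries of $\Sigma$ lie in $2^{-32}\mathbb Z\cap[-1,1]$. Only finitely many diagonal blocks can therefore occur, and $c_0$ exists. Since $J^\top J\succeq I$, the nonzero eigenvalues of $J\Sigma J^\top$ are also at least $c_0$.

Choose $X_k=u_kw_k^\top$, $k\in[K]$, among the matrices $Jx(\xi)$ so as to maximize the volume they span. By Cramer's rule, each $Jx(\xi)$ is a combination of the $X_k$ with coefficients in $[-1,1]$. For every unit $Y\in\mathbb S$,
\[
c_0\le\Ex\langle Y,Jx(\xi)\rangle^2\le K\sum_k\langle Y,X_k\rangle^2 .
\]
Also $\|X_k\|^2=\nu$ and $K\le\nu$. The matrix with columns ${\rm vec}(X_k)$ therefore has singular values in $[\sqrt{c_0/\nu},\nu]$. Writing $A_l=\sum_kV_{lk}X_k$, we obtain, for large $\nu$,
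\[
\A_0=\cp{U,V,W},\qquad\cond(V)\le\nu^2,\qquad\|U\|,\ \|V\|_2,\ \|W\|\le\nu .
\]

Let $\A$ be $\A_0$ with $K$ zero horizontal slices appended. For $\kappa_1\ge2$, append the block $tI_K$ below $U$, where $t=2\nu/\kappa_1$. The new factor has condition number at most $(\nu+t)/t\le\kappa_1$. The resulting tensor differs from $\A$ by at most $t\|V\|_2\|W\|$. With $\kappa_2=\nu^2$, this gives
\begin{equation}\label{yes}
\OPT(\A)\le2\nu^3/\kappa_1 .
\end{equation}

\medskip\noindent\emph{Step 3: unsolvable systems.}
Let $\vartheta=\nu^{-c_1}$ for a large absolute constant $c_1$. Suppose that unit vectors $u,w$ and a vector $x\in\mathbb L$ satisfy $\|uw^\top-Jx\|\le\vartheta$. We show that the system is solvable.

Some entry of $uw^\top$ has magnitude at least $\nu^{-1/2}$. So $|x_{o,m}|\ge\nu^{-1}$ for some vertex $o$ and some $m\in\mathbb M_4$. We now lower the degree of $m$. If $|x_{o,m}|\ge\gamma$, then every factorization $m=am'$, with $a\in\mathbb M_1$ and $m'\in\mathbb M_3$, gives $|u_{o,a}|,|w_{m'}|\ge\gamma-\vartheta$. If $m$ contains distinct bits $b$ and $b'$, it follows that
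\[
|x_{o,mbb'}|\ge|u_{o,b'}||w_{mb}|-\vartheta\ge(\gamma-\vartheta)^2-\vartheta .
\]
If $m=b$, the factorizations $1\cdot b$ and $b\cdot1$ give the same bound for $|x_{o,1}|$. This bound is at least $\gamma^3$ for $\gamma\in\{\nu^{-1},\nu^{-3}\}$. After at most two steps, $|x_{o,1}|\ge\nu^{-9}$. Hence $|u_{o,1}|,|w_1|\ge\nu^{-10}$.

Write $\approx$ for equality up to $\vartheta\nu^{O(1)}$, with an exponent independent of $c_1$. Put $\tilde w=w/w_1$ and $\rho_b=u_{o,b}/u_{o,1}$. These quantities are bounded by $\nu^{10}$ in each coordinate. When $m,bm\in\mathbb M_3$, both $u_{o,b}w_m$ and $u_{o,1}w_{bm}$ are within $\vartheta$ of $x_{o,bm}$. Therefore
\[
\tilde w_{bm}\approx\rho_b\tilde w_m .
\]
The choices $m=1$ and $m=b$ give $\rho_b^2\approx1$, so $\rho_b\approx\xi_b$ for a sign $\xi_b$. At most three applications of the display give $\tilde w_m\approx m(\xi)$ for all $m\in\mathbb M_3$.

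Now \eqref{rel} yields $u_{j,1}\approx y_e(\xi)u_{i,1}$ on each edge. Since $|y_e(\xi)|=1$, the errors add along walks. Walk from $o$ to any cycle, around it, and back by the same path. We find
\[
u_{o,1}\approx u_{o,1}\prod_{e\in\rm cycle}y_e(\xi).
\]
For large $c_1$, the product must be one. So $\xi$ encodes a solution.

Assume now that the system is unsolvable, and suppose that $\hat\B$ has rank at most $K$ and $\|\A_0-\hat\B\|\le\vartheta/2$. For every $h\in\R^K$, its lateral slices $\hat B_l$ satisfy
\[
\Big\|\sum_lh_l\hat B_l\Big\|\ge\frac{\|h\|}2,\qquad\dist\Big(\sum_lh_l\hat B_l,\mathbb S\Big)\le\frac{\vartheta\|h\|}2 .
\]
Their span has dimension $K$ and is contained in the span of $K$ matrices of rank at most one. The two spans are therefore equal. So some rank-one matrix of norm one is within $\vartheta$ of $\mathbb S\subset J\mathbb L$, a contradiction. Deleting horizontal slices increases neither rank nor distance. Hence
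\begin{equation}\label{no}
\|\A-\hat\B\|>\vartheta/2\quad\text{for every $\hat\B$ of rank at most $K$.}
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Step 3 applies equally to complex vectors and tensors. Together with Step 2, this proves Corollary \ref{border}.

For Theorem \ref{lower}, run the assumed algorithm on $\A$ with $\kappa_2=\nu^2$ and $\kappa_1=1/\eta=\nu^{c_2}$, and accept if its residual is at most $\vartheta/2$. By \eqref{no}, an unsolvable system is never accepted. By \eqref{yes}, a solvable system gives residual at most $\nu^{O(c+1)}\kappa_1^{-\delta}+2\eta\sqrt\nu$ with probability at least $1/2$. This is below $\vartheta/2$ for a large constant $c_2$. The running time is polynomial, so ${\rm NP}={\rm RP}$. \hfill$\Box$

\subsection*{B.3 Proofs of Corollaries \ref{reg} and \ref{pilot}}
The projection $\mathsf P$ commutes with mode-three products and does not increase the norm of any frontal slice. It also satisfies $\|\A-\mathsf P\A\|\le\|\A-\hat\B\|$. The class $\mathbb B$ is preserved by mode-three products.

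Let $\B\in\mathbb B$. The Pythagorean identity and the monotonicity of $P_\lambda$ give
\[
\Phi(\mathsf P\B)\le\Phi(\B)+\tfrac12\|\Y-\mathsf P\Y\|^2\le\Phi(\B)+\alpha^2\|\Y-\B\times_3X\|^2+\eta^2\|\Y\|^2 .
\]
This proves Corollary \ref{reg}. In the setting of Corollary \ref{pilot}, \eqref{main} gives
\[
\|\mathsf P\tilde\B-\tilde\B\|_M\le\alpha\|\tilde\B-\B\|_M+\eta\|\tilde\B\|_M ,
\]
and the stated bound follows from the triangle inequality. Zero slices remain zero. If a nonzero slice is projected to zero, replace it by a small nonzero multiple of $\hat u_1\hat v_1^\top$. \hfill$\Box$

\section*{Appendix C. Proofs for Section \ref{s4}}
\subsection*{C.1 Proof of Theorem \ref{round}}
Let $Z_j$ be the diagonal matrix of the $j$th coordinates of the points, so that $\Omega(M)=\sum_j\|Z_jM-MZ_j\|^2$. If a symmetric matrix $S$ has eigenvalues $s_a$ and an orthonormal basis of eigenvectors $g_a$, then for every function $h$,
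\begin{equation}\label{spec}
\Omega(h(S))=\sum_{a,b}\mu_{ab}\big(h(s_a)-h(s_b)\big)^2,\qquad\mu_{ab}=\sum_j(g_a^\top Z_jg_b)^2\ge0 .
\end{equation}
A variance is at most the second moment about any point. Applied to the weights $b_i^2/\|b\|^2$, this gives
\begin{equation}\label{var}
\Omega(bb^\top)\le2\|b\|^2\sum_ib_i^2d_{il}^2\qquad\text{for every vector $b$ and index $l$.}
\end{equation}
Both facts hold for any finite family of points, with repetitions allowed.

\medskip\noindent\emph{Part (a).}
Let $\Psi$ have columns $\psi_k$, and attach to column $k$ a point attaining $\spr(\psi_k)$. On the enlarged family of points, $H=\left(\begin{smallmatrix}0&\Psi\\\Psi^\top&0\end{smallmatrix}\right)$ has energy $2\sum_k\spr(\psi_k)$. The upper left block of $|H|$ is $S$. By \eqref{spec}, $\Omega(S)\le\Omega(|H|)\le\Omega(H)$.

\medskip
For part (b) we first treat projectors. We then divide the range of $S$ into pieces on which $S$ is roughly constant. Spectral projectors of $S$ can have large energy, so the pieces will be constructed differently.

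\medskip\noindent\emph{Step 1: projectors.}
Let $P$ be a projector of rank $r$, and put $H_r=\sum_{k\le r}1/k\le\log(er)$. We construct an orthonormal basis of its range with total spread at most $H_r\Omega(P)$.

Choose $l$ with probability $P_{ll}/r$, and put $q=Pe_l/\sqrt{P_{ll}}$ and $c=\sum_iq_i^2d_{il}^2$. Then $q$ is a unit vector in the range of $P$, and
\[
\Ex[qq^\top]=P/r,\qquad\Ex c=\Omega(P)/r .
\]
Since $\Omega$ is a quadratic form, \eqref{var} gives
\[
\Ex\,\Omega(P-qq^\top)=\Big(1-\frac2r\Big)\Omega(P)+\Ex\,\Omega(qq^\top)\le\Omega(P).
\]
Some $l$ therefore satisfies $c+H_{r-1}\Omega(P-qq^\top)\le H_r\Omega(P)$. Find it by enumeration, keep $q$, and continue with the projector $P-qq^\top$.

\medskip\noindent\emph{Step 2: deleting a coordinate.}
Let $Q=\left(\begin{smallmatrix}Q_0&b\\b^\top&\rho\end{smallmatrix}\right)$ be a projector whose last coordinate is $l$. We construct a projector $Q'$ on the other coordinates with two properties: $\Omega(Q')\le\Omega(Q)$, and every eigenvector $(v,0)$ of $Q$ gives an eigenvector $v$ of $Q'$ with the same eigenvalue.

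If $b=0$, take $Q'=Q_0$. Otherwise $Q^2=Q$ gives
\[
\|b\|^2=\rho(1-\rho),\qquad Q_0b=(1-\rho)b,\qquad Q_0^2=Q_0-bb^\top .
\]
Thus $Q_0$ acts as a projector on $b^\perp$, and both $Q_0-bb^\top/\rho$ and $Q_0+bb^\top/(1-\rho)$ are projectors. Choose between them with probabilities $\rho$ and $1-\rho$. The coefficient of $bb^\top$ has mean zero and variance $\|b\|^{-2}$. By \eqref{var},
\[
\Ex\,\Omega(Q')=\Omega(Q_0)+\frac{\Omega(bb^\top)}{\|b\|^2}\le\Omega(Q_0)+2\sum_ib_i^2d_{il}^2=\Omega(Q).
\]
Take the choice with the smaller energy. An eigenvector $(v,0)$ of $Q$ has $b^\top v=0$, so the second property holds as well.

\medskip\noindent\emph{Step 3: cutting the spectrum.}
For $t>0$, put $h_t(s)=\min\{\max\{s,t\},2t\}$ and $E_t=\Omega(h_t(S))$. We construct a projector $P_t$ such that
\begin{equation}\label{cut}
P_tg_a=g_a\ \text{ if }s_a\ge2t,\qquad P_tg_a=0\ \text{ if }s_a\le t,\qquad\Omega(P_t)\le5E_t/t^2 .
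\end{equation}
Let $\Theta=\frac\pi{2t}(h_t(S)-tI)$, with eigenvalues $\theta_a$. On two copies of the points, consider the projector
\[
Q=\begin{pmatrix}\sin^2\Theta&\sin\Theta\cos\Theta\\\sin\Theta\cos\Theta&\cos^2\Theta\end{pmatrix}.
\]
Applying \eqref{spec} to its four blocks gives
\[
\Omega(Q)=2\sum_{a,b}\mu_{ab}\sin^2(\theta_a-\theta_b)\le\frac{\pi^2}{2t^2}E_t .
\]
The vector $(g_a,0)$ is an eigenvector of $Q$ with eigenvalue one if $s_a\ge2t$, and with eigenvalue zero if $s_a\le t$. Deleting the coordinates of the second copy one at a time, by Step 2, proves \eqref{cut}.

\medskip\noindent\emph{Step 4: assembling the basis.}
Let $t$ range over the integer powers of two. For $s,s'\ge0$ we have $\sum_t|h_t(s)-h_t(s')|=|s-s'|$. So \eqref{spec} gives
\begin{equation}\label{sum}
\textstyle\sum_tE_t\le\Omega(S).
\end{equation}
By \eqref{cut}, the range of $P_{2t}$ is contained in that of $P_t$. The projectors $D_t=P_t-P_{2t}$ are therefore mutually orthogonal, and they sum to the projector onto the range of $S$. The range of $D_t$ lies in the span of the $g_a$ with $t<s_a<4t$. In particular, at most $2r$ values of $t$ need to be considered.

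Apply Step 1 to each nonzero $D_t$. On its range, $S$ agrees with
\[
S_t=h_t(S)+h_{2t}(S)-2tI ,
\]
which satisfies $\|S_t\|_2\le4t$ and $\Omega(S_t)\le2(E_t+E_{2t})$. Let $q$ be one of the basis vectors for $D_t$, and let $l$ attain its spread. Then
\[
(Z_j-\zeta_{lj}I)Sq=(Z_jS_t-S_tZ_j)q+S_t(Z_j-\zeta_{lj}I)q .
\]
Take squared norms, and sum over $j$ and over these orthonormal vectors. Using $\Omega(D_t)\le2\Omega(P_t)+2\Omega(P_{2t})$ and \eqref{cut}, we get
\[
\sum_q\spr(Sq)\le2\Omega(S_t)+32t^2H_r\Omega(D_t)\le4(E_t+E_{2t})+H_r(320E_t+80E_{2t}).
\]
By \eqref{sum}, the total over $t$ is at most $(8+400H_r)\Omega(S)$. \hfill$\Box$

\subsection*{C.2 Proof of Proposition \ref{surrogate}}
Write $\B=\cp{U,V,W}$, normalized as in Lemma \ref{basic}, and put $\E=\A-\B$. Then $\|\E\|\le\epsilon\le1$. A prime denotes multiplication of the third mode by $\Gamma$, so that $w_k'=\Gamma w_k$.

\medskip\noindent\emph{Step 1: the compression.}
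Every tensor satisfies $\Ex\|\T'\|^2\le2\|\T\|^2$. By Markov's inequality, each of the bounds $\|\E'\|\le4\epsilon$ and $\|\A'\|\le4$ fails with probability at most $1/8$.

If $w_l\ne0$, then $w_l'\neq0$ almost surely. Moreover, $\dist(w_k',\R w_l')^2$ has the distribution of $\dist(w_k,\R w_l)^2\chi_d^2/d$, because $\Gamma$ acts independently on $w_l$ and on its orthogonal complement. The Chernoff bound gives $\Pr(\chi_d^2\le\theta^2d)\le(e\theta^2)^{d/2}$ for $\theta<1$. For $\theta=1/(5\kappa^\delta)$, this is at most $(e\kappa^\delta)^{-d}\le1/(8K^2)$. With probability at least $5/8$, both norm bounds therefore hold together with
\begin{equation}\label{jl}
\dist(w_k,\R w_l)\le5\kappa^\delta\dist(w_k',\R w_l')\quad\text{for all $k,l$ with }w_l\ne0 .
\end{equation}
Fix such a $\Gamma$. By Lemma \ref{basic}(b), $\|W'\|\le\kappa\|\B'\|\le8\kappa$.

\medskip\noindent\emph{Step 2: one semidefinite program.}
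Measure the quality of a list by
\[
D(\X)^2=\sum_k\min_{x\in\X}\|\Pi_xw_k'\|^2 .
\]
Take the frame of Lemma \ref{basic}(c), and give $a_k$, for $k\le K$, the best label for $w_k'$. By Lemma \ref{basic}(a) and \eqref{frame}, the square root of its cost for $\A'$ is at most $D(\X)+4\kappa_1\epsilon$. For the computed labelled frame $(a_i,x_i)$, the square root of the cost is then at most $D(\X)+5\kappa_1\epsilon$. Subtracting $\E'$ and applying Lemma \ref{basic}(a) again, we find
\begin{equation}\label{ideal}
\Lambda:=\Big(\sum_{i,k}\langle u_k,a_i\rangle^2\|\Pi_{x_i}w_k'\|^2\Big)^{1/2}\le\kappa_2\big(D(\X)+9\kappa_1\epsilon\big).
\end{equation}
For every $k$ we have $\sum_i\langle u_k,a_i\rangle^2\ge\|u_k\|^2\ge\kappa_1^{-2}$. So the surviving labels satisfy
\begin{equation}\label{surv}
D(\{x_i\})\le\kappa_1\Lambda\le\kappa\big(D(\X)+9\kappa_1\epsilon\big).
\end{equation}

\medskip\noindent\emph{Step 3: refinement.}
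Let $x,y$ be unit vectors, with the sign of $y$ chosen so that $\langle x,y\rangle\ge0$. Then $\|x-y\|\le\sqrt2\|\Pi_xy\|$. The smallest radius $r\ge\|x-y\|$ used for $\mathbb N(x)$ is at most $\max\{r_0,2\sqrt2\|\Pi_xy\|\}$. Hence some $\tilde x\in\mathbb N(x)$ satisfies
\[
\|\Pi_{\tilde x}y\|\le\frac r{6\kappa}\le\frac{\|\Pi_xy\|}{2\kappa}+r_0 .
\]
Apply this to the direction of each nonzero $w_k'$. By \eqref{surv} and the triangle inequality, the next list $\X^+$ satisfies
\[
D(\X^+)\le\frac{D(\{x_i\})}{2\kappa}+r_0\|W'\|\le\frac12D(\X)+5\kappa_1\epsilon .
\]
Initially $D(\X)\le8\kappa$. After $T$ rounds, $D(\X)\le11\kappa_1\epsilon$. By \eqref{ideal}, the final frame has $\Lambda\le20\kappa\epsilon$.

\medskip\noindent\emph{Step 4: removing the compression.}
For each $i$, apply Lemma \ref{row} to the matrix with rows $\langle u_k,a_i\rangle w_k'$, and let $l$ be the selected row. By \eqref{jl}, the unit vector $y_i=w_l/\|w_l\|$ satisfies
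\[
\sum_k\langle u_k,a_i\rangle^2\|\Pi_{y_i}w_k\|^2\le50\kappa^{2\delta}\sum_k\langle u_k,a_i\rangle^2\|\Pi_{x_i}w_k'\|^2 .
\]
If that matrix is zero, both sides vanish for any $y_i$. Since $f_iz_i^\top$ is a best rank-one approximation, Lemma \ref{basic}(a) and \eqref{frame} give
\[
\|\A\times_1R-\C\|\le\Big(\sum_i\|\A(a_i)\Pi_{y_i}\|^2\Big)^{1/2}\le\sqrt{50}\,\kappa^\delta\Lambda+\kappa_1\epsilon\le143\kappa^{1+\delta}\epsilon .
\]
Finally $\|\E\times_1R\|\le\kappa_1\epsilon$, which gives the second inequality. \hfill$\Box$

\end{document}
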